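\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{{\cal B}}
\newcommand{\F}{{\cal F}}
\newcommand{\Lag}{{\cal L}}
\newcommand{\xb}{\bar x}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}{{\rm dist}}
\newcommand{\Span}{{\rm span}\,}
\newcommand{\lin}{{\rm lin}\,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}

\title{On a Newton method for solving generalized equations\\ under H\"older metric subregularity of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
{\bf Abstract.} A Newton-type method is constructed for generalized equations (GEs) with finitely smooth data and a definable multi-valued part. Using derivatives up to order $p$, it converges Q-superlinearly to every solution whose isolatedness is guaranteed by these derivatives. For $0\in f(x)+Q(x)$ this amounts to strong H\"older metric subregularity of order $1/p$, with $p$ arbitrary. If $f$ is of class $C^{p-1,1}$ instead of $C^p$, no deterministic method based on local information has this property. With Lipschitzian $p$-th derivatives the convergence is Q-quadratic and extends to non-isolated solutions. For variational systems with polyhedral constraint sets an explicit version is given, which needs neither non-degeneracy nor a multiplier estimate.

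{\bf Key words.} Newton method, generalized equation, H\"older metric subregularity, stratification, deflation.

{\bf AMS Subject classification.} 65K10, 65K15, 90C33, 49J53.
}

\section{Introduction}

In the semismooth$^*$ Newton method of Gfrerer and Outrata \cite{GO}, an inclusion $0\in F(x)$ is solved by alternating an approximate projection onto the graph of $F$ with the solution of a linear system. Local superlinear convergence is guaranteed when $F$ is semismooth$^*$ and strongly metrically regular \cite[Theorems 4.4 and 4.7]{GO}. That paper culminates in an implementable method for
\begin{equation}\label{VI}
0\in f(x)+\nabla g(x)^TN_D(g(x)),
\end{equation}
with $D$ convex polyhedral. It converges superlinearly if the constraints are non-degenerate and a reduced Jacobian is nonsingular on every face of the critical cone \cite[Theorem 5.12]{GO}.

These regularity assumptions have since been relaxed in several ways. The variant in \cite{GO22} needs SCD regularity, which is essentially strong metric subregularity around the solution. The bundle method of Charisopoulos and Davis \cite{CD} works under metric subregularity and a uniform version of semismoothness. Stabilized methods for \eqref{VI} dispense with constraint qualifications, provided they start near a noncritical multiplier, cf.\ \cite[Chapter 7]{IS14}. All these conditions entail a Lipschitzian error bound. H\"olderian error bounds are admitted in the recent analysis of Lee and Wright \cite{LW}, under monotonicity assumptions and for exponents greater than $1/2$. For special singularities, methods based on 2-regularity are available \cite{IS02}.

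Our aim is to find out how much regularity is really needed. We consider the GE
\begin{equation}\label{GE}
0\in F(x):=f(x)+Q\big(x,g(x),\nabla g(x)\big),
\end{equation}
where $p\ge1$ is an integer, $f:\R^n\to\R^m$ is of class $C^p$, $g:\R^n\to\R^s$ is of class $C^{p+1}$, and the multifunction $Q$ is definable in an o-minimal structure, e.g., semialgebraic. The mappings $f,g$ need not be definable or analytic, and no monotonicity is assumed. The model includes \eqref{VI} and, for $s=0$, the GE $0\in f(x)+Q(x)$. We obtain the following results.
\begin{enumerate}
\item A method with one approximation step and one linear least-squares problem per iteration converges Q-superlinearly to every solution $\xb$ which remains isolated when $f,g$ are changed without changing their Taylor polynomials of degrees $p$ and $p+1$ at $\xb$. No weaker condition on these polynomials ensures convergence to $\xb$ (Theorem \ref{ThIso}). For $s=0$ the condition reads
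\begin{equation}\label{SH}
\norm{x-\xb}^p\le\kappa\,\dist(0,F(x))\quad\mbox{for all $x$ near $\xb$.}
\end{equation}
\item If the highest derivatives are Lipschitzian, the convergence is Q-quadratic and the solution need not be isolated. For $s=0$, H\"older metric subregularity of order $1/p$ suffices. The method then converges from a neighborhood of a relatively open dense set of such solutions (Theorem \ref{ThNonIso}) and, with restarts, near all of them (Corollary \ref{CorRestart}).
\item Under \eqref{SH} the assumption $f\in C^p$ cannot be relaxed to $f\in C^{p-1,1}$, whichever deterministic method based on local information is used (Proposition \ref{PropLower}).
\item For \eqref{VI} the approximation step requires only a linear program, a convex quadratic program and Gaussian elimination (Theorem \ref{ThVI}). Already the case $p=1$ covers all problems treated by \cite[Theorem 5.12]{GO}.
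\end{enumerate}
Definability of $Q$ is more restrictive than semismoothness$^*$, so we do not recover the abstract theorems of \cite{GO} for all semismooth$^*$ mappings. By the third result, however, semismoothness$^*$ alone is insufficient as soon as $p\ge2$.

Several ingredients are known. Newton steps on an identified manifold are used in \cite{LeWy} and, for the strata of the semidefinite cone, in \cite{BDFL}. The use of a power of the residual for identification goes back to \cite{FFK}. Deflation is a standard tool for multiple zeros of polynomial and analytic systems \cite{LVZ,DZ,HW}. We use it in the Schur complement form of \cite{GY}, together with the truncated Newton step of \cite{Z}. Our regularity condition adapts the $v$-sufficiency of jets \cite{Kuo,BK}, and the strata are refined in the spirit of Thom and Boardman \cite{Bo}. The link between these tools is Theorem \ref{ThTangent}, which passes from the GE to the equation of a single stratum without any loss in the order $p$.

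Section 2 collects auxiliary facts. The regularity condition is studied in Section 3, the general method is analyzed in Section 4, and Section 5 is devoted to \eqref{VI}.

The following notation is used. $\B_\delta(x)$ is a closed ball, $T_A(x)$ the contingent cone to $A$ at $x$, $\Pi_A$ the metric projection onto $A$, and $\lin K$ the lineality space of a convex cone $K$. For a matrix $A$, $A^\dag$ is its Moore--Penrose inverse and $A_\tau$ arises from $A$ by setting all singular values $\le\tau$ to zero. A $C^q$ mapping is of class $C^{q,1}$ if its $q$-th derivative is locally Lipschitzian. Landau symbols in $t$ refer to $t\downarrow0$.

\section{Preliminaries}

Let $\E:=\R^n\times\R^m\times\R^s\times\R^{s\times n}$ carry the Euclidean norm, and put
\[
j(x):=\big(x,f(x),g(x),\nabla g(x)\big),\qquad \Sigma:=\{(x,a,d,G)\in\E\mid -a\in Q(x,d,G)\}.
\]
Then $j$ is of class $C^p$, and $Z:=j^{-1}(\Sigma)$ is the solution set of \eqref{GE}. The set $\Sigma$ depends only on $Q$ and need not be closed. We write
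\[
r(x):=\dist(x,Z),\qquad \rho(x):=\dist(j(x),\Sigma).
\]

We use two consequences of cell decomposition and of the inequality $\dim({\rm cl}\,Y\setminus Y)<\dim Y$ for nonempty definable sets $Y$, cf.\ \cite[Section 4]{DM}. Let $X$ be definable with $\dim X\le i$ and let $q\ge1$ be an integer.
\begin{enumerate}
\item[(D1)] The points of $X$ around which $X$ is not an $i$-dimensional $C^q$ submanifold form a definable set of dimension less than $i$.
\item[(D2)] A definable function on $X$ with finitely many values is locally constant outside a definable set of dimension less than $i$.
\end{enumerate}
Recall also that the projection onto a $C^q$ submanifold, $q\ge2$, is single-valued and of class $C^{q-1}$ near each point of this submanifold \cite{DH}.

Let $M(\cdot)$ be a matrix-valued mapping. By {\em elimination on $M$ at $x$ with tolerance $\tau\ge0$} we mean the following procedure. Start with $R:=M$. Scan the entries of $R(x)$ in a fixed order, take the first one of modulus greater than $\tau$ as pivot, and replace the mapping $R$ by its Schur complement with respect to this entry. Repeat until no pivot is found. Up to permutations, the result is the (possibly empty) matrix-valued mapping
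\begin{equation}\label{Schur}
R=M_{22}-M_{21}M_{11}^{-1}M_{12},
\end{equation}
where $M_{11}$ is formed by the pivot rows and columns and is nonsingular at $x$. Near $x$, $R$ is as smooth as $M$. If $\tau=0$, then $R(x)=0$.

The {\em deflation} of a mapping $H$ at $x$ with tolerance $\tau$ is the mapping $H^+:=(H,R)$, where $R$ results from elimination on $\nabla H$ and is written as a vector. To describe its effect, we associate with a $C^q$ mapping $H$ vanishing at $\xb$ the set
\[
T^q_H(\xb):=\{x'(0)\mid x(\cdot)\mbox{ is a polynomial curve},\ x(0)=\xb,\ H(x(t))=o(t^q)\}.
\]
In particular, $T^1_H(\xb)=\ker\nabla H(\xb)$.

\begin{lemma}\label{LemDefl}
Let $H$ be of class $C^q$ near $\xb$, $q\ge2$, with $H(\xb)=0$, and let $H^+$ be its deflation at $\xb$ with tolerance $0$. Then $H^+$ is of class $C^{q-1}$ near $\xb$, $H^+(\xb)=0$ and $T^{q-1}_{H^+}(\xb)\subseteq T^q_H(\xb)$.
\end{lemma}
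\begin{proof}
Only the inclusion needs a proof. Split $H=(H_1,H_2)$ and $x=(y,v)$ so that $\nabla_yH_1$ is the pivot block. Near $\xb$ the equation $H_1(y,v)=0$ defines a $C^q$ mapping $y=\phi(v)$, and $\norm{y-\phi(v)}=O(\norm{H_1(y,v)})$.

Let $x(t)=(y(t),v(t))$ be a polynomial curve with $x(0)=\xb$ and $H^+(x(t))=o(t^{q-1})$. The $C^q$ curve $\tilde x(t):=(\phi(v(t)),v(t))$ satisfies $\tilde x(t)-x(t)=o(t^{q-1})$. Hence $\tilde x'(0)=x'(0)$ and, since $R$ is Lipschitzian near $\xb$, $R(\tilde x(t))=o(t^{q-1})$. From
\[
H_1(\tilde x(t))=0,\qquad \frac{d}{dt}H_2(\tilde x(t))=R(\tilde x(t))v'(t)=o(t^{q-1})
\]
we get $H(\tilde x(t))=o(t^q)$. This remains true if $\tilde x$ is replaced by its Taylor polynomial of degree $q$.
\end{proof}

\section{On finitely determined solutions}

We say that a pair $(\tilde f,\tilde g)\in C^p\times C^{p+1}$ {\em agrees with $(f,g)$ at $x$} if $\tilde f,f$ have the same Taylor polynomial of degree $p$ at $x$ and $\tilde g,g$ have the same Taylor polynomial of degree $p+1$ at $x$.

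\begin{definition}
A solution $\xb\in Z$ is called {\em $p$-determined} if $Z$ is locally closed at $\xb$ and, for every pair $(\tilde f,\tilde g)$ which agrees with $(f,g)$ at all points of $Z$ near $\xb$, the solution set of the corresponding GE coincides with $Z$ near $\xb$.
\end{definition}

Thus $\xb$ is isolated and $p$-determined if and only if it is an isolated solution for every pair agreeing with $(f,g)$ at $\xb$. The next characterization is proved by the cut-off argument familiar from the theory of sufficient jets.

\begin{proposition}\label{PropChar}
Let $Z$ be locally closed at $\xb\in Z$. Then $\xb$ is $p$-determined if and only if there are $\kappa,\delta>0$ such that
\begin{equation}\label{Kuo}
r(x)^{p+1}\le\kappa\big(r(x)\norm{a-f(x)}+r(x)\norm{G-\nabla g(x)}+\norm{d-g(x)}\big)
\end{equation}
for all $(x,a,d,G)\in\Sigma$ with $x\in\B_\delta(\xb)$. In this case all solutions near $\xb$ are $p$-determined, and
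\begin{equation}\label{EB}
r(x)^{p+1}=O(\rho(x))\quad\mbox{as }x\to\xb.
\end{equation}
\end{proposition}
\begin{proof}
Assume \eqref{Kuo}, let $(\tilde f,\tilde g)$ be as in the definition and let $x$ solve the corresponding GE. Insert $(x,\tilde f(x),\tilde g(x),\nabla\tilde g(x))\in\Sigma$ into \eqref{Kuo}. Taylor expansion at a point of $Z$ nearest to $x$ shows that the right-hand side is $o(r(x)^{p+1})$ as $x\to\xb$. So $x\in Z$ if $x$ is close to $\xb$. The points of $Z$ near $\xb$ evidently remain solutions.

If \eqref{Kuo} fails for all $\kappa,\delta$, there are $(x_\nu,a_\nu,d_\nu,G_\nu)\in\Sigma$ with $x_\nu\to\xb$, $r_\nu:=r(x_\nu)>0$ and
\[
a_\nu-f(x_\nu)=o(r_\nu^p),\quad G_\nu-\nabla g(x_\nu)=o(r_\nu^p),\quad d_\nu-g(x_\nu)=o(r_\nu^{p+1}).
\]
We may assume that $\norm{x_{\nu+1}-\xb}\le\norm{x_\nu-\xb}/4$. Then the balls $\B_{r_\nu/2}(x_\nu)$ are pairwise disjoint and do not meet $Z$. Take a $C^\infty$ function $\chi$ with support in $\B_{1/2}(0)$ which equals $1$ near $0$, put $\chi_\nu(x):=\chi((x-x_\nu)/r_\nu)$ and
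\begin{align*}
\tilde f(x)&:=f(x)+\sum_\nu\chi_\nu(x)\big(a_\nu-f(x_\nu)\big),\\
\tilde g(x)&:=g(x)+\sum_\nu\chi_\nu(x)\big(d_\nu-g(x_\nu)+(G_\nu-\nabla g(x_\nu))(x-x_\nu)\big).
\end{align*}
The terms have disjoint supports and tend to zero in the $C^p$ and the $C^{p+1}$ norm, respectively, so the series converge in these norms. The new pair agrees with $(f,g)$ on $Z$, but every $x_\nu\notin Z$ solves the new GE. Hence $\xb$ is not $p$-determined.

Condition \eqref{Kuo} and local closedness carry over to nearby solutions. To prove \eqref{EB}, let $x$ be near $\xb$, $z=(x',a,d,G)\in\Sigma$ and $\epsilon:=\norm{z-j(x)}$. If $\epsilon\ge r(x)/2$, then $r(x)^{p+1}\le2\epsilon$. Otherwise $x'\in\B_\delta(\xb)$, $r(x')\ge r(x)/2$ and $\norm{z-j(x')}=O(\epsilon)$, so \eqref{Kuo} yields $r(x)^{p+1}=O(\epsilon)$, uniformly in $z$.
\end{proof}

For $s=0$, \eqref{Kuo} says that $r(x)^p\le\kappa\,\dist(0,F(x))$ near $\xb$, i.e., that $F$ is H\"older metrically subregular of order $1/p$ at $(\xb,0)$. At an isolated solution this is \eqref{SH}.

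\begin{corollary}\label{CorCurve}
Let $\xb$ be $p$-determined. Assume that $(\xi(t),a(t),d(t),G(t))\in\Sigma$ for small $t>0$, where $\xi(t)=\xb+tu+o(t)$ and
\[
a(t)-f(\xi(t))=o(t^p),\quad G(t)-\nabla g(\xi(t))=o(t^p),\quad d(t)-g(\xi(t))=o(t^{p+1}).
\]
Then $u\in T_Z(\xb)$.
\end{corollary}
\begin{proof}
Since $r(\xi(t))=O(t)$, \eqref{Kuo} gives $r(\xi(t))^{p+1}=o(t^{p+1})$.
\end{proof}

We want to replace $\Sigma$ locally by a manifold. The extra order required of $d(t)$ above has to be gained from the fact that the last component of $j$ is the derivative of the preceding one. For $z=(x,a,d,G)$ we therefore introduce the linear mapping
\[
\omega(z):\E\to\R^s,\qquad \omega(z)(x',a',d',G'):=d'-Gx'.
\]

\begin{definition}\label{DefFilt}
Closed sets $\emptyset=X_{-1}\subseteq X_0\subseteq\dots\subseteq X_N\subseteq\E$ with $\Sigma\subseteq X_N$ form an {\em adapted filtration} if every $\bar z\in\Sigma\cap(X_i\setminus X_{i-1})$ has an open neighborhood $W$ such that $S:=X_i\cap W$ is a $C^{p+2}$ submanifold contained in $\Sigma$ and $\dim\big(T_S(z)\cap\ker\omega(z)\big)$ is constant on $S$.
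\end{definition}

\begin{proposition}
If $Q$ is definable, then an adapted filtration exists.
\end{proposition}
\begin{proof}
Put $X_N:={\rm cl}\,\Sigma$, where $N$ is the dimension of this set. Suppose that $X_i$ is closed and definable with $\dim X_i\le i$. Let $S_i$ consist of the points of $X_i$ around which $X_i$ is an $i$-dimensional $C^{p+2}$ submanifold on which both the characteristic function of $\Sigma$ and $\dim(T_{X_i}(z)\cap\ker\omega(z))$ are constant. This set is definable and open in $X_i$. By (D1) and (D2), the closed definable set $X_{i-1}:=X_i\setminus S_i$ has dimension less than $i$. The recursion ends with $X_{-1}=\emptyset$.
\end{proof}

From now on an adapted filtration is fixed; definability will not be used again. The filtration does not depend on $f$ and $g$. For $s=0$ the condition involving $\omega$ is void, and the skeleta of any $C^{p+2}$ stratification of a closed set $\Sigma$ will do. For instance, if $Q=N_{\R^n_-}$, one can take for $X_i$ the elements of $\Sigma$ with at most $i$ nonzero components, and $\Pi_{X_i}$ is computed by sorting.

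\begin{theorem}\label{ThTangent}
Let $\xb$ be $p$-determined, $j(\xb)\in X_i\setminus X_{i-1}$ and $H:=j-\Pi_{X_i}\circ j$. Then $T^p_H(\xb)\subseteq T_Z(\xb)$.
\end{theorem}
\begin{proof}
Let $S$ be the manifold from Definition \ref{DefFilt} at $\bar z:=j(\xb)$. Near $\bar z$ we have $\Pi_{X_i}=\Pi_S$, and this mapping is of class $C^{p+1}$. Consider a polynomial curve with $x(0)=\xb$, $x'(0)=u$ and $H(x(t))=o(t^p)$. The $C^p$ curves $\zeta(t):=j(x(t))$ and $\sigma(t):=\Pi_S(\zeta(t))$ satisfy $\zeta-\sigma=o(t^p)$, and hence $\zeta'-\sigma'=o(t^{p-1})$. By the chain rule $\omega(\zeta)\zeta'=0$, so that
\[
\omega(\sigma(t))\sigma'(t)=o(t^{p-1}).
\]

We now correct $\sigma$ within $S$ so as to remove this defect. For $z\in S$ define the linear mapping
\[
\Psi(z)w:=\big(w-\Pi_{T_S(z)}w,\ \omega(z)w\big),\qquad w\in\E.
\]
Its kernel is $T_S(z)\cap\ker\omega(z)$, so its rank is constant. Therefore $\Psi(z)^\dag$ and the orthogonal projector $P(z):=Id-\Psi(z)^\dag\Psi(z)$ onto this kernel are of class $C^1$ on $S$. As $\sigma'$ is tangent to $S$,
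\[
\sigma'-P(\sigma)\sigma'=\Psi(\sigma)^\dag\big(0,\omega(\sigma)\sigma'\big)=o(t^{p-1}).
\]
The vector field $(t,z)\mapsto P(z)\sigma'(t)$ is tangent to $S$, continuous, and locally Lipschitzian in $z$. Thus the problem $\gamma'=P(\gamma)\sigma'$, $\gamma(0)=\bar z$, has a local solution in $S$, and with some $L>0$
\[
\norm{\gamma'-\sigma'}\le L\norm{\gamma-\sigma}+o(t^{p-1}).
\]
Gronwall's inequality gives $\gamma-\sigma=o(t^p)$, whence $\gamma-\zeta=o(t^p)$.

Write $\gamma=(\xi,a,d,G)$. Then $\xi(t)-x(t)=o(t^p)$ and consequently $\gamma-j(\xi)=o(t^p)$. Moreover, $\omega(\gamma)\gamma'=0$ means that $d'=G\xi'$, so
\[
\big(d-g(\xi)\big)'=\big(G-\nabla g(\xi)\big)\xi'=o(t^p).
\]
Integration yields $d-g(\xi)=o(t^{p+1})$. Since $\gamma(t)\in S\subseteq\Sigma$, Corollary \ref{CorCurve} applies.
\end{proof}

\section{A stratified Newton method}

The approximation step below projects onto the first set of the filtration which is close to $j(x^{(k)})$. The resulting equation is deflated and then linearized.

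\begin{algorithm}[Stratified Newton method for \eqref{GE}]\label{Alg1}\mbox{ }
\begin{enumerate}
\item Take $x^{(0)}\in\R^n$ and put $k:=0$.
\item Put $x:=x^{(k)}$ and $\tau:=\rho(x)^{1/(p+2)}$. If $\tau=0$, stop.
\item {\em Approximation step.} Find the least $i$ with $\dist(j(x),X_i)\le\tau$ and put $H:=j-\Pi_{X_i}\circ j$.
\item Repeat $p-1$ times: replace $H$ by its deflation at $x$ with tolerance $\tau$.
\item {\em Newton step.} With $A:=\nabla H(x)$, put $x^{(k+1)}:=x-(A_\tau)^\dag H(x)$.
\item Increase $k$ by one and return to step 2.
\end{enumerate}
\end{algorithm}

The mapping $H$ is needed only through its value and Jacobian at $x$. By the chain rule, these involve the derivatives at $x$ of $f$ up to order $p$ and of $g$ up to order $p+1$. Each deflation multiplies the number of equations by at most $n+1$ and introduces no new unknowns.

Every decision in steps 3--5 is a {\em test} whether $|\varphi(x)|\le\tau$. Here $\varphi$ is a distance, a matrix entry or a singular value, and it is determined as a function by the outcomes of the preceding tests. Let us call $(x,\tau)$ {\em $\eta$-close to $\xb$} if $0<\tau\le\eta$ and $\norm{x-\xb}\le\eta\tau$. If $\varphi$ is Lipschitzian near $\xb$ and $\eta$ is small enough, then for all such pairs
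\begin{equation}\label{Test}
|\varphi(x)|\le\tau\quad\Longleftrightarrow\quad\varphi(\xb)=0.
\end{equation}
At a $p$-determined solution $\xb$, \eqref{EB} shows that the tolerance $\tau(x)$ of step 2 satisfies
\begin{equation}\label{Tol}
\tau(x)\to0\quad\mbox{and}\quad r(x)=o(\tau(x))\qquad\mbox{as }x\to\xb.
\end{equation}
In particular, near $\xb$ the algorithm stops exactly at the solutions.

\begin{lemma}\label{LemStep}
Let $H$ be of class $C^p$ near $\xb$ with $H(\xb)=0$, and let $\bar H$ arise from $H$ by $p-1$ deflations at $\xb$ with tolerance $0$. Then $\bar H(\xb)=0$ and $\ker\nabla\bar H(\xb)\subseteq T^p_H(\xb)$.

If $T^p_H(\xb)=\{0\}$, there is an $\eta>0$ such that for all $(x,\tau)$ which are $\eta$-close to $\xb$, steps 4 and 5 applied to $H$ produce the point $x^+=x-\nabla\bar H(x)^\dag\bar H(x)$. It satisfies $x^+-\xb=o(\norm{x-\xb})$, and even $x^+-\xb=O(\norm{x-\xb}^2)$ if $H\in C^{p,1}$.
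\end{lemma}
\begin{proof}
The first assertion follows by applying Lemma \ref{LemDefl} $p-1$ times. All mappings which are deflated are at least of class $C^2$, so the finitely many functions tested in the construction of $\bar H$ are Lipschitzian near $\xb$. By \eqref{Test} and induction over the tests, step 4 returns $\bar H$ when $\eta$ is small. If $\nabla\bar H(\xb)$ is injective, the singular values of $A=\nabla\bar H(x)$ are bounded away from zero near $\xb$. Hence $A_\tau=A$ for small $\eta$, $A^\dag$ is bounded, and
\[
x^+-\xb=A^\dag\big(\bar H(\xb)-\bar H(x)-\nabla\bar H(x)(\xb-x)\big).
\]
It remains to note that $\bar H\in C^1$, and that $\bar H\in C^{1,1}$ if $H\in C^{p,1}$.
\end{proof}

\begin{theorem}\label{ThIso}
For a solution $\xb$ of \eqref{GE} the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\xb$ is isolated and $p$-determined.
\item[(ii)] For every pair agreeing with $(f,g)$ at $\xb$ there is a neighborhood of $\xb$ such that Algorithm \ref{Alg1}, applied to this pair and started in this neighborhood, is well defined and either stops at $\xb$ or converges to $\xb$ Q-superlinearly.
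\end{enumerate}
If (i) holds and $j\in C^{p,1}$, the convergence for $(f,g)$ is Q-quadratic. For $s=0$, (i) is equivalent to \eqref{SH}.
\end{theorem}
\begin{proof}
Property (i) is shared by all pairs agreeing with $(f,g)$ at $\xb$, so for (i)$\Rightarrow$(ii) it suffices to consider $(f,g)$. Near $\xb$ we have $r(x)=\norm{x-\xb}$. By \eqref{Tol}, for any $\eta>0$ the pair $(x,\tau(x))$ is $\eta$-close to $\xb$ whenever $x\ne\xb$ is sufficiently near $\xb$. By \eqref{Test}, step 3 then returns the mapping $H$ of Theorem \ref{ThTangent}, and $T^p_H(\xb)\subseteq T_Z(\xb)=\{0\}$. By Lemma \ref{LemStep}, on a small ball around $\xb$ each iteration at least halves the error, and the asserted rates follow.

Conversely, the algorithm stops immediately if it is started at a solution. Thus (ii) implies that $\xb$ is isolated for every pair agreeing with $(f,g)$ at $\xb$. The last assertion follows from Proposition \ref{PropChar}.
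\end{proof}

We turn to non-isolated solutions. At any $\xb\in Z$, steps 3--5 can be carried out with $x=\xb$ and $\tau=0$. Write down the outcomes of the successive tests, with $0$ for $\varphi(\xb)=0$ and $1$ otherwise. We call this string the {\em record} of $\xb$. Only finitely many records occur, and none is a proper initial segment of another.

\begin{definition}
A solution is called {\em steady} if all solutions in some neighborhood of it have the same record.
\end{definition}

\begin{theorem}\label{ThNonIso}
The steady solutions form an open dense subset of $Z$. If $j\in C^{p,1}$ and $\xb$ is steady and $p$-determined, then $Z$ is a $C^1$ submanifold near $\xb$, and Algorithm \ref{Alg1}, started sufficiently near $\xb$, is well defined and either stops at a solution or converges Q-quadratically to a solution.
\end{theorem}
\begin{proof}
Openness is clear. The functions tested at a solution $x'$ are continuous near $x'$. So if the record of a sufficiently close solution differs from that of $x'$, the first difference is a change from $0$ to $1$. Consequently, in any nonempty open subset of $Z$, a point with lexicographically largest record is steady. This proves density.

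Let $\xb$ be steady and $p$-determined. At all $x'\in Z$ near $\xb$, steps 3 and 4 with $\tau=0$ yield one and the same $C^{1,1}$ mapping $\bar H$, and $\nabla\bar H(x')$ has the same rank $\ell$. These solutions are $p$-determined. Hence, by Theorem \ref{ThTangent} and Lemma \ref{LemStep},
\begin{equation}\label{Ker}
\bar H(x')=0,\qquad\ker\nabla\bar H(x')\subseteq T_Z(x').
\end{equation}
Select $\ell$ components $\bar H_1$ of $\bar H$ and split $x=(y,v)$, $\xb=(\bar y,\bar v)$, so that $\nabla_y\bar H_1(\xb)$ is nonsingular. Near $\xb$ the set $\bar H_1^{-1}(0)$ is the graph $y=\phi(v)$ of a $C^1$ mapping and contains $Z$. Its tangent space at $x'\in Z$ is $\ker\nabla\bar H_1(x')=\ker\nabla\bar H(x')$. By \eqref{Ker}, the locally closed set $V:=\{v\mid(\phi(v),v)\in Z\}$ has the tangent cone $\R^{n-\ell}$ at each of its points near $\bar v$. If some $v$ close to $\bar v$ did not belong to $V$, then at a nearest point $v'\in V$ the nonzero vector $v-v'$ would be polar to $T_V(v')$, which is impossible. Therefore
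\begin{equation}\label{LipEB}
Z=\bar H_1^{-1}(0)\quad\mbox{and}\quad r(x)=O(\norm{\bar H(x)})\qquad\mbox{near }\xb.
\end{equation}

Now let $x\notin Z$ be near $\xb$, let $x'$ be a nearest solution and $r:=r(x)$. Every function $\varphi$ tested at $\xb$ is Lipschitzian near $\xb$. If $\varphi(\xb)=0$, then $\varphi(x')=0$ by steadiness, so $|\varphi(x)|=O(r)$ and $|\varphi(x)|\le\tau(x)$ by \eqref{Tol}. If $\varphi(\xb)\ne0$, then $|\varphi(x)|>\tau(x)$. Thus step 4 returns $\bar H$, the matrix $(A_\tau)^\dag$ is bounded, and $A-A_\tau=O(r)$. Since $\bar H(x)=A_\tau(x-x')+O(r^2)$, the next iterate $x^+$ satisfies $x^+-x=O(r)$ and
\[
\bar H(x^+)=\big(Id-A_\tau(A_\tau)^\dag\big)\bar H(x)+O(r^2)=O(r^2).
\]
In view of \eqref{LipEB}, there is an $L>0$ such that
\begin{equation}\label{Rec}
\norm{x^+-x}\le Lr(x),\qquad r(x^+)\le Lr(x)^2
\end{equation}
near $\xb$. If $x^{(0)}$ is sufficiently close to $\xb$, induction shows that $r(x^{(k)})$ is at least halved in each iteration and that the iterates stay within $2Lr(x^{(0)})$ of $x^{(0)}$. Unless the algorithm stops, they converge to some $x^*\in Z$, and
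\[
\norm{x^{(k+1)}-x^*}\le2Lr(x^{(k+1)})\le2L^2\norm{x^{(k)}-x^*}^2.\qedhere
\]
\end{proof}

Steadiness can be removed by restarting. Given a point $w$ with $\tau_0:=\tau(w)>0$, fix a sequence $w_1=w,w_2,\dots$ which is dense in $\B_{\tau_0}(w)$. In the $\nu$-th {\em run} we start Algorithm \ref{Alg1} at $w_\nu$. We pass to the next run as soon as a step is undefined or, with $\Delta_k:=\norm{x^{(k+1)}-x^{(k)}}$, one of the following inequalities fails:
\begin{equation}\label{Monitor}
\rho(x^{(k)})\le2^{-k},\qquad\Delta_k\le2^{-k}\tau_0,\qquad\Delta_{k+1}\le\nu\Delta_k^2.
\end{equation}

\begin{corollary}\label{CorRestart}
Let $j\in C^{p,1}$ and let $\xb$ be any $p$-determined solution. For every $w\notin Z$ sufficiently near $\xb$ there are only finitely many runs, and the last one either stops at a solution or converges Q-quadratically to a solution.
\end{corollary}
\begin{proof}
By \eqref{Tol} we may assume that $r(w)<\tau_0$ and that on $\B_{3\tau_0}(w)$ the bound \eqref{EB} holds, $Z$ is closed and all solutions are $p$-determined. The interior of $\B_{\tau_0}(w)$ then contains a steady solution $x'$. A run started sufficiently near $x'$ satisfies \eqref{Rec} and at least halves $r$ in each step. Hence $\Delta_k\ge r(x^{(k)})/2$ and $\Delta_{k+1}\le4L^2\Delta_k^2$. As $\rho=O(r)$, such a run fulfills \eqref{Monitor} if $\nu\ge4L^2$. Every neighborhood of $x'$ contains $w_\nu$ for infinitely many $\nu$, so some run is never abandoned.

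Any run which is never abandoned stays in $\B_{3\tau_0}(w)$ and stops at, or converges to, a point $x^*$ with $\rho(x^*)=0$. Thus $x^*\in Z$. In the second case $\Delta_{k+1}\le\Delta_k/3$ for large $k$, whence $\frac12\Delta_k\le\norm{x^{(k)}-x^*}\le\frac32\Delta_k$. The last inequality in \eqref{Monitor} now gives the rate.
\end{proof}

We claim no bound on the number of runs.

It remains to show that the smoothness required in Theorem \ref{ThIso} is necessary, already for a scalar equation $f(x)=0$. By a {\em method} we mean any rule which determines $x^{(k+1)}$ from $x^{(0)},\dots,x^{(k)}$ and the germs of $f$ at these points. The proof is an adversary argument of the kind used for bisection in \cite{Si}.

\begin{proposition}\label{PropLower}
For every $p\ge1$ and every method there is a nondecreasing function $f\in C^{p-1,1}(\R)$ with a unique zero $\xb$, satisfying \eqref{SH}, such that for every rational starting point
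\[
\min_{i\le k}|x^{(i)}-\xb|\ge6^{-k}\quad\mbox{for infinitely many }k.
\]
\end{proposition}
\begin{proof}
Consider intervals $I_l=[\alpha_l,\beta_l]$, where $I_0=[0,1]$ and $I_{l+1}$ is the second or the fourth fifth of $I_l$. Let $\xb$ be their common point. Put $f(\xb):=0$, $f:=-1$ on $(-\infty,0]$, $f:=1$ on $[1,\infty)$ and $f(\beta_l):=-f(\alpha_l):=5^{-lp}$. On $[\alpha_l,\alpha_{l+1}]$ and $[\beta_{l+1},\beta_l]$ interpolate by affinely rescaled copies of a fixed nondecreasing $C^\infty$ function on $[0,1]$ which equals $0$ near $0$ and $1$ near $1$.

These two intervals have length at least $5^{-l-1}$, and on them $5^{-l-2}\le|x-\xb|\le5^{-l}$. It follows that $|f(x)|\ge5^{-p}|x-\xb|^p$ on $I_0$ and that $f^{(i)}(x)=O(|x-\xb|^{p-i})$ for $x\ne\xb$ and $i\le p$. In particular $f\in C^{p-1,1}$.

Outside $I_l$ the function $f$ depends only on $I_0,\dots,I_l$, and $|x-\xb|\ge5^{-l-1}$ there. Suppose that $I_0,\dots,I_l$ have been chosen and that a starting point is given. The two candidates for the next interval are disjoint. So for $i=0,\dots,k$ we can successively choose $I_{l+i+1}$ not containing $x^{(i)}$, which fixes the germ at $x^{(i)}$ and hence $x^{(i+1)}$. Whatever the later choices are, $\min_{i\le k}|x^{(i)}-\xb|\ge5^{-l-k-2}$, and this is at least $6^{-k}$ if $k$ is large. Apply this construction, with increasing $k$, along a sequence of starting points in which every rational number occurs infinitely often.
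\end{proof}

For $p\ge2$ this function is continuously differentiable and thus semismooth$^*$. So semismoothness$^*$ and \eqref{SH} do not guarantee even R-superlinear convergence with a bounded number of evaluations per iteration.

\section{Solving generalized equations with degenerate constraints}

For $s>0$ an adapted filtration may be hard to compute. We now show that at isolated solutions of \eqref{VI} it is not needed. Let $D=\{d\mid Bd\le b\}$, $Q(x,d,G)=G^TN_D(d)$ and $h(x):=Bg(x)-b$. Then $x$ is a solution if and only if there is a multiplier $\mu$ with
\[
f(x)+\nabla h(x)^T\mu=0,\qquad\mu\ge0,\quad h(x)\le0,\quad\mu^Th(x)=0.
\]
In place of $\rho$ we use the function $\hat\rho\ge0$ given by the linear program
\[
\hat\rho(x)^2:=\min_{\mu\ge0}\Big\{\norm{f(x)+\nabla h(x)^T\mu}_1+\sum_i\mu_i|h_i(x)|+\sum_i\max\{h_i(x),0\}\Big\}.
\]
It vanishes exactly on $Z$.

\begin{algorithm}[Stratified Newton method for \eqref{VI}]\label{Alg2}
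Proceed as in Algorithm \ref{Alg1}, with $\hat\rho$ instead of $\rho$ and with the following approximation step.
\begin{enumerate}
\item[3a.] Put $\hat I:=\{i\mid|h_i(x)|\le\tau\}$ and $Y:=\big(f(x),\nabla h_{\hat I}(x)^T\big)$, with columns indexed by $\{0\}\cup\hat I$.
\item[3b.] Compute the minimizer $\theta$ of the strongly convex function
\[
\psi(\theta):=\tau^{-1}\norm{Y\theta}^2+\tau\norm{\theta}^2+\sum_i\max\{1-\theta_i,0\}^2
\]
subject to $\theta\ge0$, and put $\hat J:=\{i\in\hat I\mid\theta_i\ge1/2\}$.
\item[3c.] Let $R$ result from elimination on $\big(f,\nabla h_{\hat J}^T\big)$ at $x$ with tolerance $\tau$, and put $H:=(h_{\hat I},R)$.
\end{enumerate}
\end{algorithm}

With slack variables, step 3b is a convex quadratic program. It is a regularized version of the linear program in \cite{FRT}. Strongly active constraints were identified by other means in \cite{Wr}, and the rank of degenerate constraints in \cite{IS04}, in both cases under second-order sufficient conditions.

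Fix a solution $\xb$. Let $I:=\{i\mid h_i(\xb)=0\}$ and let $J\subseteq I$ be the union of the supports of all multipliers. By convexity, some multiplier $\bar\mu$ has support $J$. For $i\in I\setminus J$, no vanishing nonnegative combination of $f(\xb)$ and the active gradients has a positive $i$-th coefficient, because adding $(1,\bar\mu_I)$ and normalizing would give a multiplier with $\mu_i>0$. Applying the Farkas lemma for each such $i$ and summing, we find $\bar w$ with
\begin{equation}\label{Tucker}
f(\xb)^T\bar w=0,\qquad\nabla h_J(\xb)\bar w=0,\qquad\nabla h_i(\xb)\bar w<0\quad(i\in I\setminus J).
\end{equation}
Here the first two relations are obtained as inequalities $\le0$, and they are equalities because $f(\xb)+\nabla h_J(\xb)^T\bar\mu_J=0$.

Put $M:=(f,\nabla h_J^T)$, let $R$ result from elimination on $M$ at $\xb$ with tolerance $0$, and let $H:=(h_I,R)$. This mapping is of class $C^p$ near $\xb$ and vanishes at $\xb$. With the blocks from \eqref{Schur} we set
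\[
U^T:=\big(-M_{21}M_{11}^{-1},\ Id\big),\qquad V:=\begin{pmatrix}-M_{11}^{-1}M_{12}\\ Id\end{pmatrix},\qquad\mbox{so that}\quad MV=\begin{pmatrix}0\\R\end{pmatrix}.
\]
The columns of $U(\xb)$ and $V(\xb)$ span $\ker M(\xb)^T$ and $\ker M(\xb)$, respectively.

\begin{lemma}\label{LemId}
(i) As $x\to\xb$, one has $\hat\rho(x)\to0$ and $\rho(x)=O(\hat\rho(x))$.

(ii) There is an $\eta>0$ such that steps 3a--3c return the above mapping $H$ whenever $(x,\tau)$ is $\eta$-close to $\xb$.
\end{lemma}
\begin{proof}
(i) Inserting $\bar\mu$ shows that $\epsilon:=\hat\rho(x)\to0$. Let $\mu$ be optimal at $x$ and $P:=\{i\mid\mu_i>\epsilon\}$. Then $|h_i(x)|\le\epsilon$ for $i\in P$, so $P\subseteq I$ for $x$ near $\xb$, and the polyhedron $\{d\in D\mid B_Pd=b_P\}$ contains $g(\xb)$. By Hoffman's error bound it contains a point $d$ with $d-g(x)=O(\epsilon)$, uniformly over the finitely many sets $P$. The point $(x,-\nabla h_P(x)^T\mu_P,d,\nabla g(x))$ belongs to $\Sigma$ and lies within $O(\epsilon)$ of $j(x)$.

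(ii) By \eqref{Test}, $\hat I=I$. Let $\bar Y:=(f(\xb),\nabla h_I(\xb)^T)$, so that $Y-\bar Y=O(\tau)$, and let $\bar\theta$ be a multiple of $(1,\bar\mu_I)$ whose nonzero components are at least $1$. Then
\[
\psi(\theta)\le\psi(\bar\theta)=|I\setminus J|+O(\tau).
\]
Hence $Y\theta=O(\sqrt\tau)$ and $\theta=O(1/\sqrt\tau)$, and so $\bar Y\theta=O(\sqrt\tau)$. Multiplying by $\bar w$ and using \eqref{Tucker}, we get $\theta_i=O(\sqrt\tau)$ for $i\in I\setminus J$. These indices contribute at least $|I\setminus J|-O(\sqrt\tau)$ to the last sum in $\psi(\theta)$. Therefore $\max\{1-\theta_i,0\}^2=O(\sqrt\tau)$ for $i\in J$. Thus $\hat J=J$ for small $\eta$, and \eqref{Test} applies to the tests in step 3c.
\end{proof}

The next statement takes the place of Theorem \ref{ThTangent}.

\begin{proposition}\label{PropTangentVI}
If $\xb$ is $p$-determined, then $T^p_H(\xb)\subseteq T_Z(\xb)$.
\end{proposition}
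\begin{proof}
Consider a polynomial curve with $x(0)=\xb$, $x'(0)=u$ and $H(x(t))=o(t^p)$. Then $M(x(t))V(x(t))=o(t^p)$. So every element of $\ker M(\xb)$ is the limit of vectors $v(t)$ with $M(x(t))v(t)=o(t^p)$. Applying this to $(1,\bar\mu_J)$ and normalizing the first component, we obtain $\mu(t)\to\bar\mu_J>0$ with
\begin{equation}\label{Mu}
f(x(t))+\nabla h_J(x(t))^T\mu(t)=o(t^p).
\end{equation}
Next let $\beta\in\ker\nabla h_J(\xb)^T$. Applying the same observation to $(0,\beta)$ and subtracting a multiple of $(1,\mu(t))$, we obtain $\beta(t)\to\beta$ with $\beta(t)^T\nabla h_J(x(t))=o(t^p)$.

The function $h_I(x(\cdot))$ is of class $C^{p+1}$ and is $o(t^p)$. Hence there is a vector $e$ with
\[
h_I(x(t))=t^{p+1}e+o(t^{p+1}),\qquad\nabla h_I(x(t))x'(t)=(p+1)t^pe+o(t^p).
\]
Multiplying the components in $J$ of the second relation by $\beta(t)$ gives $\beta^Te_J=0$. Thus $e_J$ lies in the range of $\nabla h_J(\xb)$. Choose $w$ with $e_J+\nabla h_J(\xb)w=0$. After adding a large multiple of $\bar w$ we also have $e_i+\nabla h_i(\xb)w<0$ for $i\in I\setminus J$.

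Put $\xi(t):=x(t)+t^{p+1}w$, so that
\[
h_I(\xi(t))=t^{p+1}\big(e+\nabla h_I(\xb)w\big)+o(t^{p+1}).
\]
Let $d(t)$ be the projection of $g(\xi(t))$ onto $\{d\mid B_Jd=b_J\}$. Then $d(t)-g(\xi(t))=o(t^{p+1})$, and for small $t>0$ the point $d(t)$ satisfies all remaining inequalities of $D$ strictly. Consequently
\[
\big(\xi(t),\,-\nabla h_J(\xi(t))^T\mu(t),\,d(t),\,\nabla g(\xi(t))\big)\in\Sigma.
\]
Since \eqref{Mu} remains valid with $\xi(t)$ in place of $x(t)$, Corollary \ref{CorCurve} yields $u\in T_Z(\xb)$.
\end{proof}

\begin{theorem}\label{ThVI}
For the GE \eqref{VI}, Theorem \ref{ThIso} holds with Algorithm \ref{Alg2} in place of Algorithm \ref{Alg1}. In particular, if $\xb$ is isolated and $p$-determined, then Algorithm \ref{Alg2}, started sufficiently near $\xb$, either stops at $\xb$ or converges to $\xb$ Q-superlinearly. The convergence is Q-quadratic if $f\in C^{p,1}$ and $g\in C^{p+1,1}$.
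\end{theorem}
\begin{proof}
By Lemma \ref{LemId}(i) and \eqref{EB}, the new tolerance satisfies \eqref{Tol}. Now repeat the proof of Theorem \ref{ThIso}, using Lemma \ref{LemId}(ii) for step 3 and Proposition \ref{PropTangentVI} instead of Theorem \ref{ThTangent}.
\end{proof}

Let us compare this with earlier results. Put $\Lag_\lambda:=f+\nabla g^T\lambda$ and
\[
\Lambda:=\{\lambda\in N_D(g(\xb))\mid\Lag_\lambda(\xb)=0\},\qquad K:=\{u\mid\nabla g(\xb)u\in T_D(g(\xb)),\ f(\xb)^Tu=0\}.
\]
The assumptions of \cite[Theorem 5.12]{GO} are as follows.
\begin{enumerate}
\item[(A1)] $\nabla g(\xb)^T$ is injective on $\Span N_D(g(\xb))$, so that $\Lambda=\{\bar\lambda\}$.
\item[(A2)] For every face $\F$ of $T_D(g(\xb))\cap\{\bar\lambda\}^\perp$, the subspace $E_\F:=\{u\mid\nabla g(\xb)u\in\Span\F\}$ contains no $u\ne0$ with $\nabla\Lag_{\bar\lambda}(\xb)u\perp E_\F$.
\end{enumerate}

\begin{proposition}
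Under (A1) and (A2), $\xb$ is isolated and $1$-determined.
\end{proposition}
\begin{proof}
Both assumptions are inherited by every pair agreeing with $(f,g)$ at $\xb$ for $p=1$, so it suffices to prove isolatedness. Suppose that solutions $x_\nu\ne\xb$ with multipliers $\lambda_\nu$ tend to $\xb$, and that $(x_\nu-\xb)/t_\nu\to u$, where $t_\nu:=\norm{x_\nu-\xb}$. For large $\nu$ we have $\lambda_\nu\in N_D(g(\xb))$ and
\begin{equation}\label{Diff}
\Lag_{\bar\lambda}(x_\nu)+\nabla g(x_\nu)^T(\lambda_\nu-\bar\lambda)=0,
\end{equation}
so (A1) gives $\lambda_\nu-\bar\lambda=O(t_\nu)$. By \cite[Lemma 2.4]{GO}, for all $(d,\lambda)$ in the graph of $N_D$ near $(g(\xb),\bar\lambda)$ the space $\lin T_D(d)$ is the span of a face as in (A2). Thus, along a subsequence, $\lin T_D(g(x_\nu))=\Span\F$ with a fixed face $\F$. This space is orthogonal to $\lambda_\nu$, and hence to $\bar\lambda$. It contains $g(x_\nu)-g(\xb)$, because the constraints active at $x_\nu$ are active at $\xb$. Therefore $u\in E_\F$. Dividing \eqref{Diff} by $t_\nu$ and passing to the limit, we get $\nabla\Lag_{\bar\lambda}(\xb)u\perp E_\F$, contrary to (A2).
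\end{proof}

If a sufficiently small tolerance is supplied by the user, a still weaker condition suffices for $p=1$.

\begin{proposition}\label{PropJoint}
Let $p=1$ and assume that
\begin{equation}\label{Joint}
u\in\lin K,\quad\nabla\Lag_\lambda(\xb)u\perp K\ \mbox{ for all }\lambda\in\Lambda\qquad\Longrightarrow\qquad u=0.
\end{equation}
Then there is an $\eta>0$ such that Algorithm \ref{Alg2}, run with a constant tolerance $\tau\in(0,\eta]$ and started in $\B_{\eta\tau}(\xb)$, converges to $\xb$ Q-superlinearly.
\end{proposition}
\begin{proof}
Differentiating \eqref{Schur}, we see that $\nabla H(\xb)u=0$ if and only if $\nabla h_I(\xb)u=0$ and $U(\xb)^T(\nabla M(\xb)u)V(\xb)=0$. We have $\ker\nabla h_I(\xb)=\lin K$ and, by \eqref{Tucker}, $\ker M(\xb)^T=\Span K$. The space $\ker M(\xb)$ contains the positive vector $(1,\bar\mu_J)$, so it is spanned by the vectors $(1,\mu_J)$ with $\mu$ a multiplier. As $\Lambda$ consists of the corresponding vectors $B^T\mu$, condition \eqref{Joint} says that $T^1_H(\xb)=\{0\}$. Lemmas \ref{LemId}(ii) and \ref{LemStep} complete the proof.
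\end{proof}

A multiplier $\lambda$ is noncritical if $0\in\nabla\Lag_\lambda(\xb)u+N_K(u)$ only for $u=0$. The existence of one such multiplier implies \eqref{Joint}. So does (A2) for the smallest face alone, at any one multiplier and without (A1). On the other hand, for $f(x)=(x_2,0)$, $g(x)=x_1^2/2$, $D=\R_-$ and $\xb=0$ we have $K=\R^2$, $\Lambda=\R_+$ and $\nabla\Lag_\lambda(0)u=(\lambda u_1+u_2,0)$. Here \eqref{Joint} holds although every multiplier is critical. The next example is more degenerate still.

\begin{example}
Let $p\ge2$, $n=2$, $D=\R_-$, and let $f\in C^p$ and $g\in C^{p+1}$ be arbitrary mappings with
\[
f(x)=(x_1^p,x_2^p)+o(\norm x^p),\qquad g(x)=x_1^{p+1}-x_2^{p+1}+o(\norm x^{p+1}).
\]
At the solution $\xb=0$ we have $\nabla g(0)=0$, $K=\R^2$, $\Lambda=\R_+$ and $\nabla\Lag_\lambda(0)=0$ for all $\lambda$. Thus (A1), (A2) and \eqref{Joint} all fail.

At a small solution $x\ne0$ we would have $f(x)\ne0$, hence $g(x)=0$, and $f(x)$ would be parallel to $\nabla g(x)^T$. The equation $g(x)=0$ forces $|x_1|/|x_2|\to1$ as $x\to0$. But then
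\[
\det\big(f(x),\nabla g(x)^T\big)=-2(p+1)x_1^px_2^p+o(\norm x^{2p})\ne0.
\]
So $\xb$ is isolated whatever the remainders are, i.e., it is also $p$-determined, and Theorem \ref{ThVI} gives Q-superlinear convergence. Note that $\dist(0,F(0,t))=t^p+o(t^p)$ for $t\downarrow0$. Hence $F$ is not H\"older metrically subregular of any order greater than $1/p$.\hfill$\triangle$
\end{example}

\section{Conclusion}

For GEs with a definable multi-valued part, the scheme of an approximation step followed by a linear Newton step converges superlinearly as soon as the derivatives it uses guarantee that the solution is isolated. For $0\in f(x)+Q(x)$ this admits strong H\"older subregularity of any order $1/p$, and the required smoothness $f\in C^p$ cannot be lowered to $C^{p-1,1}$. With Lipschitzian highest derivatives the rate is quadratic, and non-isolated solutions are covered as well.

The analysis is local and assumes exact arithmetic. The neighborhoods of convergence may be small, and the number of equations can grow exponentially with $p$. It would be useful to have explicit approximation steps for \eqref{VI} with a non-polyhedral set $D$, and a more efficient substitute for the restarts near solutions that are not steady.

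\end{document}
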